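# Mode Extinction in Kernel Approximations of Fisher-Rao Gradient Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the kernel approximation of the Fisher-Rao gradient flow of the KL divergence reaches its target. We show that it need not, even for a universal kernel and an arbitrarily warm start: entire modes of the target can lose all their mass and never recover it. For the Matérn kernel of Sobolev order $m>1+d/2$, we find the exact threshold. The flow converges from every initial log-density ratio in $H^{m-1/2}$, whereas extinction occurs in every $H^\sigma$ with $\sigma<m-\frac12$. For the Gaussian kernel, extinction occurs with $C^\infty$ data. It follows that $\frac12$ is the smallest source exponent that guarantees convergence for all kernels. We also construct a single sampling problem on which every ridge parameter $\lambda>0$ leaves a permanent bias, which can be made to vanish arbitrarily slowly as $\lambda\to0$.

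## 1 Introduction

The Fisher-Rao gradient flow of an energy $F$ over non-negative measures is the reaction equation
$$\dot\mu=-\mu\,\frac{\delta F}{\delta\mu}[\mu].\tag{1.1}$$
Zhu and Mielke (2024) approximate it by keeping the energy and changing the dissipation geometry. Their *kernel-approximate* flow fits the growth field by ridge regression in a reproducing kernel Hilbert space (RKHS) $\mathcal H$:
$$\dot\mu=-\mu\,r,\qquad r=\operatorname*{argmin}_{g\in\mathcal H}\Big\{\Big\|g-\frac{\delta F}{\delta\mu}[\mu]\Big\|^2_{L^2_\mu}+\lambda\|g\|_{\mathcal H}^2\Big\}.\tag{1.2}$$
Their *kernelized* flow uses $r=\mathcal K_\mu\frac{\delta F}{\delta\mu}$ instead, where $\mathcal K_\mu$ is the kernel integral operator.

They prove a $\Gamma$-liminf estimate and deduce that limits of (1.2) as $\lambda\to0$ solve (1.1) on bounded time intervals. They also give a formal long-time bound that deliberately avoids source conditions. We determine how much of the long-time behavior of (1.1) can survive at fixed $\lambda$.

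**Sampling from multimodal targets.** Throughout, $F$ is the KL divergence from a target $\pi$:
$$F(\mu)=\int\varphi(f)\,d\pi,\qquad f=\log\frac{d\mu}{d\pi},\qquad\varphi(y)=(y-1)e^y+1 .$$
Then (1.1) is solved by $f_t=e^{-t}f_0$. For bounded $f_0$, this gives $F(\mu_t)=O(e^{-2t})$, even when the support of $\pi$ is disconnected. This insensitivity to separated modes is a main reason for using the flow.

**Learning the growth field.** Linearized at $\pi$, equation (1.2) reads $\dot f=-(\mathcal K_\pi+\lambda)^{-1}\mathcal K_\pi f$. For a universal kernel, every $L^2_\pi$ solution tends to zero, and the smoothness of $f_0$ affects only the speed. The nonlinear flow behaves differently.

1. For the Matérn kernel with $\mathcal H=H^m(\mathbb R^d)$, convergence is guaranteed for $f_0\in H^\sigma$ exactly when $\sigma\ge m-\frac12$. Below this threshold, all modes but one can die out (Theorems 3.2 and 3.4).
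2. For the Gaussian kernel, modes can die out from $C^\infty$ data. If $f_0$ may be unbounded below, even a uniform target on an interval can be partly lost (Theorem 4.1).
3. A single pair $(\pi,\mu_0)$ can defeat every $\lambda>0$ (Corollary 5.2).

The mechanism is extrapolation. As the regression resolves finer details of $f_0$ on one mode $A$, it extends the fitted function to another mode $D$. Errors on $D$ are weighted by the current mass of $D$. If the extrapolation lowers $f$ on $D$ like a large multiple of $\log t$, this weight is integrable in time, and the error is never corrected.

To our knowledge, neither permanent extinction nor a sharp global convergence criterion was known for these flows. Earlier work is discussed in the appendix.

**Organization of the paper.** Section 2 collects dissipation estimates and facts about kernels. Sections 3 and 4 treat Matérn and Gaussian kernels. Section 5 draws the consequences for source conditions and for small $\lambda$. The longer proofs are in Section 6.

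**Notation.** The kernel $k$ is continuous with $k(x,x)\le1$, so $\sup|h|\le\|h\|_{\mathcal H}$. The target $\pi$ is a finite measure with support $\Omega$, and $f_0$ is measurable and bounded above. We write $F(t)=F(\mu_t)$ and $I(t)=\int f_t^2\,d\mu_t$, and $F_A$, $I_A$ for the same integrals over a set $A$. The norm and inner product of $L^2(\pi|_A)$ are $\|\cdot\|_A$ and $\langle\cdot,\cdot\rangle_A$. Positive constants $c,C$ may change from line to line and never depend on time.

## 2 Preliminaries

### 2.1 Gradient-flow systems and dissipation

We treat both approximations at once. For $\alpha\ge0$, let $\mu_t=e^{f_t}\pi$, where $f_t=f_0+h_t$, $h_0=0$, $\dot h_t=-r_t$, and $r_t\in\mathcal H$ solves
$$\langle r_t,\psi\rangle_{\mathcal H}=\int(f_t-\alpha r_t)\,\psi\,d\mu_t\qquad\text{for all }\psi\in\mathcal H.\tag{2.1}$$
The case $\alpha=0$ is the kernelized flow. For $\alpha=1/\lambda$, the solution at time $t/\lambda$ is that of (1.2) at time $t$. Multiplying $\pi$ and $\mu_0$ by a constant $p$ amounts to replacing $(t,\alpha)$ by $(pt,p\alpha)$.

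Since $e^y$ and $ye^y$ are Lipschitz on left half-lines, $h\mapsto r$ is Lipschitz on bounded subsets of $\mathcal H$. Moreover $\dot F=-\|r\|_{\mathcal H}^2-\alpha\int r^2d\mu$, so
$$\|h_t-h_s\|^2_{\mathcal H}\le(t-s)\,(F(s)-F(t))\qquad(s\le t).\tag{2.2}$$
Hence there is a unique global solution.

For a partition $\Omega=A\cup D$, we measure the influence of $D$ on the regression by
$$E(t)=\int_D|f_t-\alpha r_t|\,d\mu_t .$$
Our examples will satisfy
$$\sup_A|f_t|\le1,\qquad E(t)\le\varepsilon(1+t)^{-2}.\tag{B}$$

**Lemma 2.1 (Dissipation estimates).** *Let $\pi(A)\le1$ and $\alpha\le\alpha_0$, and let $u\in\mathcal H$ satisfy $\sup_A|f_0-u|\le1$. Then*
$$\|u+h_t\|^2_{\mathcal H}+\int_0^tI_A\le C\Big(\|u\|_{\mathcal H}^2+t\|f_0-u\|_A^2+\Big(\int_0^tE\Big)^2\Big).\tag{2.3}$$
*If (B) holds on $[0,t]$, then also $\alpha\|r_t\|_A\le C(\|f_t\|_A+E(t))$ and*
$$\|u+h_t\|^2_{\mathcal H}+(1+t)\|f_t\|_A^2\le C\big(\|u\|^2_{\mathcal H}+(1+t)\|f_0-u\|_A^2+\varepsilon^2\big).\tag{2.4}$$
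*The constant $C$ depends only on $\alpha_0$ and an upper bound for $\sup_A|f_0|$.*

**Lemma 2.2 (Continuation).** *Given $\varepsilon>0$, $L\ge1$ and $\alpha_0$, there is $\delta>0$ with the following property. Let $\pi(A),\pi(D)\le1$, $\alpha\le\alpha_0$ and $\sup_A|f_0|\le\frac12$. Let $f_0\le\bar f\le0$ on $D$, with $\int_De^{\bar f}d\pi\le\delta$. Suppose that, for every $t$, (B) on $[0,t]$ implies*
$$\sup_A|f_t|\le\tfrac12,\qquad f_t\le\bar f+L-4\log(1+t)\ \text{ on }D.\tag{C}$$
*Then (B) and (C) hold for all $t\ge0$.*

**Definition 2.3 (Extinction profile).** Fix disjoint compact sets $A,D$, a measure $\pi|_A$ of mass at most one, and $\alpha_0\ge0$. A function $f^*$ on $A$ is an *extinction profile for $D$* if there are $\delta,L>0$ such that the conditions
$$\alpha\le\alpha_0,\quad\pi(D)\le1,\quad f_0=f^*\text{ on }A,\quad f_0\le0\text{ on }D,\quad\mu_0(D)\le\delta$$
imply $\sup_A|f_t|\to0$ and $f_t\le L-4\log(1+t)$ on $D$.

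In that case $\mu_t\to\pi|_A$ in total variation, and $F(t)\downarrow\pi(D)$. A profile yields two kinds of examples.

- *Heavy modes.* Take $f_0$ to be a sufficiently negative constant on $D$. Then $D$ is lost, whatever share of the target it carries.
- *Warm start.* Take $f_0=0$ on $D$ and $0<\pi(D)\le\delta$. Then $D$ starts with exactly the right density, $\sup_\Omega|f_0|=\sup_A|f^*|$, and $D$ is still lost. Starting from $\pi(A)=1$, the scaling after (2.1) normalizes $\pi$ to a probability measure.

### 2.2 Reproducing kernel Hilbert spaces

We call a probability measure $\pi$ *regular* if $\Omega$ is a finite disjoint union of closures of bounded Lipschitz domains, the *modes*, and $\pi$ has a density bounded above and away from zero on $\Omega$. We use unit bandwidth, since other bandwidths follow by rescaling space.

The Matérn kernel of order $m$ has $\mathcal H=H^m(\mathbb R^d)$, with $\|h\|_{\mathcal H}^2=c\int(1+|\xi|^2)^m|\hat h|^2d\xi$. We always assume $m>1+d/2$, so that $\mathcal H\subset C^1_b$, and we put $\theta=1/(2m)$. A union $A$ of modes has an extension operator that is bounded in all Sobolev norms of non-negative order (Stein, 1970, Chapter VI, and interpolation). Consequently,
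$$\sup_A|h|\le C\|h\|_A^{1-d\theta}\|h\|_{\mathcal H}^{d\theta},\qquad\|h\|_{H^\sigma(A)}\le C\|h\|_A^{1-\sigma/m}\|h\|_{\mathcal H}^{\sigma/m}\quad(0\le\sigma\le m).\tag{2.5}$$

The RKHS of the Gaussian kernel $e^{-(x-y)^2/2}$ on $\mathbb R$ has the orthonormal basis $e^{-x^2/2}x^n/\sqrt{n!}$, $n\ge0$.

We use two classical facts from total positivity (Karlin, 1968; Pinkus, 1996).

- *Laguerre's rule of signs.* If a nonzero function $p$ has at most $n$ sign changes, then $x\mapsto\int e^{xy}p(y)\,dy$ has at most $n$ zeros, counted with multiplicity, in its open interval of absolute convergence.
- *Kellogg's theorem.* A continuous, symmetric, strictly totally positive kernel on a compact interval, such as the Gaussian, has eigenvalues $\gamma_0>\gamma_1>\dots>0$. Its $n$th eigenfunction has exactly $n$ sign changes.

A change of variable extends Kellogg's theorem from Lebesgue measure to any measure with a density bounded above and away from zero.

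## 3 Matérn kernels and gradient flows

### 3.1 Extrapolation and global convergence

Let $\mathcal H_0=\{h\in\mathcal H:h|_A=0\}$, and let $P$ be the orthogonal projection onto $\mathcal H_0^\perp$. Thus $Ph$ is the minimum-norm extrapolation of $h|_A$.

**Lemma 3.1 (Extrapolation inequality).** *Let $A$ be a union of modes of a regular measure, and let $D$ be a compact set disjoint from $A$. Then*
$$\sup_D\big(|Ph|+|\nabla Ph|\big)\le C\|h\|_A^{\theta}\,\|h\|_{\mathcal H}^{1-\theta}.$$

The right-hand side scales like the $H^{m-1/2}$ norm. For data in that space, each doubling of time moves the extrapolation by $o(1)$. The total drift is $o(\log t)$, which turns out to be too slow to kill a mode.

**Theorem 3.2 (Convergence at the threshold).** *Let $\pi$ be regular, $f_0\in H^{m-1/2}(\Omega)$ and $\alpha\ge0$. Then*
$$\sup_\Omega|f_t|\to0,\qquad F(t)=o\big(t^{-1+1/(2m)}\big).$$

No smallness of $f_0$ or $\lambda$ is required.

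### 3.2 Extinction below the threshold

The counterexample is built from boundary layers that saturate Lemma 3.1 and all extrapolate with the same sign.

**Lemma 3.3 (Boundary layers).** *Consider either of the following settings.*

1. *$m$ is an integer, $A$ is any closed ball, and $D$ is any compact set disjoint from $A$.*
2. *$m$ is real, and $A,D$ are a suitable pair of disjoint closed balls, depending only on $m$ and $d$.*

*Then there are $g_j\in\mathcal H_0^\perp$, for all large $j$, with*
$$g_j\ge1\text{ on }D,\qquad\|g_j\|_{\mathcal H}\le C2^{j/2},\qquad\|g_j\|_{L^2(A)}\le C2^{-j(m-1/2)}.$$

**Theorem 3.4 (Extinction).** *Let $A,D$ be as in Lemma 3.3. Let $\pi|_A$ have mass at most one and a density bounded above and away from zero. For every $\alpha_0$ and all sufficiently large $J$,*
$$f^*=8m\sum_{j\ge J}g_j\big|_A$$
*is an extinction profile for $D$. As $J\to\infty$, it tends to zero uniformly and in $H^\sigma(A)$ for every $\sigma<m-\frac12$.*

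Taking $f_0$ constant on $D$ and combining the two theorems gives our main result.

**Corollary 3.5 (Sharp threshold).** *Let $m>1+d/2$ be an integer. Let $\pi$ be regular with at least two modes, one of which is a ball. Fix $\lambda>0$ and $\sigma>d/2$. Then (1.2) converges to $\pi$ from every $f_0\in H^\sigma(\Omega)$ if and only if*
$$\sigma\ge m-\tfrac12 .$$
*The same holds for the kernelized flow. For non-integer $m>1+d/2$, it holds for every regular $\pi$ supported on the two balls of Lemma 3.3.*

In dimension one every mode is a ball, so for integer $m$ the corollary covers every regular target with disconnected support.

## 4 The Gaussian kernel and gradient flows

For the Gaussian kernel, no number of derivatives is enough.

**Theorem 4.1 (Extinction for the Gaussian kernel).** *Let $A=[-a,a]$ and $R>a$. Let $\pi|_A$ have mass at most one and a density bounded above and away from zero. Fix $\alpha_0$. There is $g\in C^\infty(A)$ such that the following hold for all small $\varepsilon>0$.*

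1. *The function $\varepsilon g$ is an extinction profile for every compact $D\subset(a,R]$.*
2. *Suppose $\pi$ is the uniform probability measure on $[-a,R]$. Let $f_0=\varepsilon g$ on $A$ and $f_0(x)=-L'-4(x-a)^{-7}$ on $(a,R]$, with $L'$ large. Then $\mu_t\to\pi|_A$ in total variation for every $\alpha\le\alpha_0$.*

In the second example, $\mu_0$ has a bounded density that is positive at every point of $\Omega$. Since $\varphi(y)\le C\min(1,y^2)$ for $y\le1$, the exact flow (1.1) from the same datum satisfies $F(t)=O(e^{-t/7})$.

## 5 Analysis

### 5.1 The optimal source condition

Zhu and Mielke (2024, Appendix A) question whether a condition $\frac{\delta F}{\delta\mu}\in\operatorname{Range}(\mathcal K_\mu^s)$ is appropriate for gradient systems, and they work without one. For long-time convergence with the KL energy, it suffices to impose such a condition at time zero. It cannot be dropped.

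**Corollary 5.1 (Source exponent one half).** *For every kernel and probability measure $\pi$, the condition $f_0\in\operatorname{Range}(\mathcal K_\pi^{1/2})$ implies $F(t)=o(1/t)$. For every $0<s<\frac12$ and $\alpha\ge0$, there are a Matérn kernel, a regular $\pi$ and a continuous $f_0\in\operatorname{Range}(\mathcal K_\pi^s)$ with $\inf_tF(t)>0$.*

**Proof.** In the first case, $f_0$ agrees $\pi$-a.e. with some $u\in\mathcal H$. By (2.3) with $A=\Omega$, the functions $f_t$ are uniformly bounded and $\int_0^\infty I<\infty$. Hence $F\le CI$ is integrable. Since $F$ decreases, $F(t)=o(1/t)$.

For a Matérn kernel and regular $\pi$, interpolation between $L^2_\pi$ and $H^m(\Omega)$ gives $\operatorname{Range}(\mathcal K_\pi^s)=H^{2ms}(\Omega)$ (Steinwart and Scovel, 2012). Choose an integer $m>1+d/2$ with $2ms<m-\frac12$ and apply Theorem 3.4. ∎

### 5.2 Permanent bias at the approximation limit

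The profile in Theorem 3.4 works for all $\lambda\ge1/\alpha_0$. With infinitely many modes, one datum works for all $\lambda>0$.

**Corollary 5.2 (Bias for every ridge parameter).** *There is a compactly supported, translation-invariant kernel with RKHS $H^m(\mathbb R^d)$ and the following property. Let $\Theta:(0,\infty)\to[0,\frac12]$ be nondecreasing with $\Theta(0+)=0$. Then there are a probability density $\pi$ and a bounded $f_0$ such that (1.1) has $F(t)\le Ce^{-2t}$, while the solution $\mu^\lambda$ of (1.2) satisfies*
$$\inf_{t\ge0}F(\mu_t^\lambda)\ge\Theta(\lambda)\qquad\text{for every }\lambda>0 .$$

**Proof.** Theorem 3.4 with $\alpha_0=1$ gives a regular $\pi^0$ with $\pi^0(D)=\frac12$ and a bounded datum from which $D$ dies out.

Write the Matérn kernel as $k(x-y)$. Let $\chi$ be an even test function equal to one on the unit ball. As $R\to\infty$, the function $k\,(1-\chi(\cdot/R))$ tends to zero in the Schwartz space. For large $R$, the Fourier transform of $k\chi(\cdot/R)$ therefore lies between $\frac12\hat k$ and $\frac32\hat k$. This truncated kernel has RKHS $H^m$. For $R$ larger than the diameter of the support of $\pi^0$, it agrees with $k$ on that support.

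Form $\pi$ and $f_0$ from translates of this example, with weights $p_i$ summing to one. Place the translates so far apart that the truncated kernel does not connect them. They then evolve independently. By scaling, copy $i$ has parameter $\alpha=p_i/\lambda$, so
$$F(\mu_t^\lambda)\ge\tfrac12\sum_{p_i\le\lambda}p_i\qquad\text{for all }t.$$

Put $\lambda_0=\infty$ and choose $\lambda_n\downarrow0$ with $\Theta(\lambda_n)\le2^{-n-1}$. For each $n\ge1$, split the mass $2^{-n}$ into finitely many weights of size at most $\lambda_n$. If $\lambda_n\le\lambda<\lambda_{n-1}$, the lower bound is at least $2^{-n}\ge\Theta(\lambda)$. ∎

## 6 Further proofs

### Proof of Lemma 2.1

Put $g=f_0-u$ and $v_t=u+h_t$, so that $f=g+v$. Consider
$$\Phi=\tfrac12\|v\|^2_{\mathcal H}+\alpha\int_A\varphi(v)e^g\,d\pi .$$
Since $\varphi'(v)e^g=ve^f$, testing (2.1) with $v$ gives
$$\dot\Phi=-\int_Af(f-g)\,d\mu-\int_D(f-\alpha r)v\,d\mu\le-\tfrac12I_A+4\|g\|_A^2+E\|v\|_{\mathcal H}.$$
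Here we used that $fg-\frac12f^2\le\frac12g^2$, and that $fg-\frac12f^2$ is positive only where $|f|\le2|g|\le2$.

Also $\Phi(0)\le C\|u\|^2_{\mathcal H}$, because $|u|\le1+|f_0|$ on $A$. Integrate in time and absorb $\sup_{s\le t}\|v_s\|_{\mathcal H}\int_0^tE$ by Young's inequality. This proves (2.3).

Testing (2.1) with $r$ gives
$$-\dot F_A=\int_Afr\,d\mu\ge\alpha\int_Ar^2d\mu+\|r\|_{\mathcal H}^2-E\|r\|_{\mathcal H}\ge\alpha\int_Ar^2d\mu-\tfrac14E^2.\tag{6.1}$$
Under (B), $\mu$ and $\pi$ are comparable on $A$, and so are $F_A$, $I_A$ and $\|f\|_A^2$. The bound on $\alpha\|r\|_A$ follows from (6.1) by Cauchy-Schwarz.

Inequality (6.1) also gives $F_A(t)\le F_A(s)+\varepsilon^2(1+s)^{-3}$ for $s\le t$. Adding the case $s=0$ to the integral over $s\in[0,t]$, we get
$$(1+t)F_A(t)\le F_A(0)+C\int_0^tI_A+2\varepsilon^2 .$$
Since $F_A(0)\le C(\|g\|_A^2+\|u\|_{\mathcal H}^2)$, estimate (2.4) follows from (2.3). ∎

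### Proof of Lemma 2.2

Suppose (C) holds at time $t$. Then $f_t\le L$ on $\Omega$, so $\|r_t\|_{\mathcal H}\le\int|f_t|\,d\mu_t\le C$. Hence
$$E(t)\le C\int_De^{f_t/2}d\pi\le C\sqrt\delta\,(1+t)^{-2},$$
with $C$ depending only on $L$ and $\alpha_0$. Choose $\delta$ with $C\sqrt\delta\le\varepsilon/2$. Then (C) at time $t$ implies both inequalities of (B) strictly at time $t$.

Condition (C) holds at $t=0$, and the quantities in (B) are continuous in time. So the maximal interval on which (B) holds is $[0,\infty)$. ∎

### Proof of Lemma 3.1

We adapt the local translation method of Savaré (1998). Fix $x\in D$, and let $\ell(h)$ be $h(x)$ or a first derivative of $h$ at $x$. Let $G\in\mathcal H_0$ represent $\ell$ on $\mathcal H_0$. We must bound
$$\Lambda(h):=\ell(Ph)=\ell(h)-\langle h,G\rangle_{\mathcal H},$$
which depends only on $h|_A$. All constants below are uniform in $x$.

Cover $A$ by finitely many open balls $B$ such that $3B\cap D=\emptyset$. Since $A$ is Lipschitz, we can choose each $B$ together with a basis of directions $\nu$ such that $z+s\nu\in A$ for $z\in A\cap3B$ and small $s\ge0$. Take $\chi\in C_c^\infty(3B)$ with $0\le\chi\le1$ and $\chi=1$ on $2B$, and set
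$$Uh(z)=h(z+s\chi(z)\nu).$$
Then $U\mathcal H_0\subset\mathcal H_0$ and $\ell\circ U=\ell$. Moreover $\|U\|_{\mathcal H\to\mathcal H}\le1+Cs$. This follows from the chain rule for integer $m$, and by interpolation otherwise.

Since $\langle U^*G,G\rangle_{\mathcal H}=\ell(UG)=\|G\|_{\mathcal H}^2$, we have
$$\|U^*G-G\|_{\mathcal H}^2=\|U^*G\|_{\mathcal H}^2-\|G\|_{\mathcal H}^2\le Cs .$$
Therefore $|\Lambda(Uh-h)|\le C\sqrt s\,\|h\|_{\mathcal H}$.

Let $\zeta\in C_c^\infty(B)$ and $Th=h(\cdot+s\nu)$. For small $s$ we have $U(\zeta h)=T(\zeta h)$, so
$$\zeta(Th-h)=U(\zeta h)-\zeta h+(\zeta-T\zeta)Th .$$
The last term has norm at most $Cs\|h\|_{\mathcal H}$. Thus $|\Lambda(\zeta(Th-h))|\le C\sqrt s\,\|h\|_{\mathcal H}$.

Write $\Lambda(\zeta h)=\int\hat h\,\Gamma\,(1+|\xi|^2)^{m/2}d\xi$ with $\|\Gamma\|_{L^2}\le C$. The preceding bound says that $\int|e^{is\nu\cdot\xi}-1|^2|\Gamma|^2d\xi\le Cs$. Averaging over $s\in(0,1/R)$ and summing over the basis gives
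$$\int_{|\xi|>R}|\Gamma|^2d\xi\le C/R$$
for large $R$, and hence for all $R\ge1$. Summing over dyadic shells then gives $\int_{|\xi|\le R}(1+|\xi|^2)^m|\Gamma|^2d\xi\le CR^{2m-1}$.

By Cauchy-Schwarz and a partition of unity on $A$,
$$|\Lambda(h)|\le C\big(R^{m-1/2}\|h\|_{L^2(\mathbb R^d)}+R^{-1/2}\|h\|_{\mathcal H}\big).$$
Choosing $R^m$ comparable to $\|h\|_{\mathcal H}/\|h\|_{L^2}$ yields $|\Lambda(h)|\le C\|h\|_{L^2}^\theta\|h\|_{\mathcal H}^{1-\theta}$. Finally, apply this to the Stein extension of $h|_A$. ∎

### Proof of Theorem 3.2

*(A) Upper and lower bounds on $I$.* Extend $f_0$ to $H^{m-1/2}(\mathbb R^d)$, and let $u_t$ be its Fourier truncation to $|\xi|\le t^\theta$. Dominated convergence gives
$$\|u_t\|_{\mathcal H}^2+t\|f_0-u_t\|^2_{L^2}=o(t^\theta),\qquad\sup|f_0-u_t|\to0 .$$
By (2.3) with $A=\Omega$,
$$\|h_t\|^2_{\mathcal H}+\int_0^tI=o(t^\theta).\tag{6.2}$$
Choose $t_j\in[2^j,2^{j+1}]$ with $I(t_j)=o(t_j^{\theta-1})$.

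In the decomposition $f_t=(f_0-u_t)+(u_t+h_t)$, the first term is uniformly small and the second has Lipschitz constant $o(t^{\theta/2})$. For large $t$, the oscillation of $f_t$ on balls of radius $t^{-\theta/2}$ is therefore at most $\frac14$. Put $\kappa=d\theta/2$, and note that $\kappa<1-2\theta$. For all $x\in\Omega$ and large $t$, we obtain
$$I(t)\ge c\,t^{-\kappa}\min\big\{y^2e^y:\ |y-f_t(x)|\le\tfrac14\big\}.\tag{6.3}$$

*(B) Each mode is eventually alive or dead.* By (6.3), $|f_{t_j}|\ne1$ on $\Omega$ for large $j$. So $D_j=\{|f_{t_j}|>1\}$ is a union of modes. We have $\varphi(y)\le Cy^2e^y$ for $|y|\le1$ and $|\varphi(y)-1|\le2y^2e^y$ for $|y|\ge1$. Hence $|F(t_j)-\pi(D_j)|\le CI(t_j)$. As $F$ decreases and $\pi(D_j)$ takes finitely many values, $\pi(D_j)=F(\infty)$ for large $j$, and
$$F(t)-F(\infty)=o(t^{\theta-1}).\tag{6.4}$$

By (2.2) and (6.4), $\sup_\Omega|f_s-f_t|\le\frac14$ for large $t$ and $t\le s\le t+t^{1-\theta}$. If $|f_t(x)|=1$ at some $x\in\Omega$, then (6.3) gives $\int_t^{2t}I\ge ct^{1-\theta-\kappa}\ge ct^\theta$. For large $t$, this contradicts (6.2).

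So from some time on, the sets $A=\{|f_t|<1\}$, $D=\{f_t<-1\}$ and $\{f_t>1\}$ are fixed unions of modes. The last one is empty, because $I(t_j)\to0$.

If $D=\emptyset$, then $F(\infty)=0$ and (6.4) is the claimed rate. Also $\|u_t+h_t\|_\Omega^2=o(t^{\theta-1})$, and (2.5) gives $\sup_\Omega|f_t|\to0$. It remains to exclude $D\neq\emptyset$.

*(C) No mode is dead.* Define $P$ using the set $A$, with $P=0$ if $A=\emptyset$. Since $\|f_{t_j}\|_A^2\le CI(t_j)$,
$$\|h_{t_{j+1}}-h_{t_j}\|_A=o\big(2^{-j(1-\theta)/2}\big),\qquad\|h_{t_{j+1}}-h_{t_j}\|_{\mathcal H}=o\big(2^{j\theta/2}\big).$$
In Lemma 3.1 these powers cancel, so $\sup_D|P(h_{t_{j+1}}-h_{t_j})|\to0$. Thus $\sup_D|Ph_{t_j}|=o(j)$.

Let $\psi$ be the element of least norm in the nonempty closed convex set $\mathcal C=\{z\in\mathcal H_0:z\ge1\text{ on }D\}$. For large $t$, (2.1) gives
$$\frac d{dt}\Big(\langle h_t,\psi\rangle_{\mathcal H}+\alpha\int_D\psi\,d\mu_t\Big)=-\int_Df_t\psi\,d\mu_t\ge0 .$$
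Since $\mu_t\le\pi$ on $D$, it follows that $\langle h_t,\psi\rangle_{\mathcal H}\ge-C$.

Suppose $\max_D(h_t-Ph_t)=-b<0$. Then $(Ph_t-h_t)/b\in\mathcal C$. Minimality of $\psi$ gives $-\langle h_t,\psi\rangle_{\mathcal H}\ge b\|\psi\|^2_{\mathcal H}$, so $b\le C$.

Together, these bounds give $-o(j)\le\max_Df_{t_j}<-1$. Applying (6.3) at a maximizer yields $I(t_j)\ge t_j^{-\kappa-o(1)}$. This contradicts $I(t_j)=o(t_j^{\theta-1})$. ∎

### Proof of Lemma 3.3

*Integer $m$.* We may assume $A=\{|x|\le\rho\}$. For a polynomial $p$ of degree less than $m$, let
$$w(x)=W(|x|^2),\qquad W(y)=\int_0^\infty p(s)\,s^{-d/2}e^{-s-y/(4s)}\,ds .$$
This is a linear combination of the Bessel potentials $(1-\Delta)^{-i}\delta_0$, $1\le i\le m$. Away from the origin, it is smooth, decays exponentially with all derivatives, and solves $(1-\Delta)^mw=0$.

Choose $p\ne0$ such that $W$ has a zero of order at least $m-1$ at $\rho^2$. This imposes $m-1$ linear conditions on $m$ coefficients. By Laguerre's rule, $W$ has no other positive zero. We may therefore scale $p$ so that $w\ge1$ on $D$.

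Let $\chi$ be smooth, with $\chi=1$ on $(-\infty,\frac12]$ and $\chi=0$ on $[1,\infty)$. Set $g_j(x)=w(x)\chi(2^j(\rho-|x|))$. Then $(1-\Delta)^mg_j$ is supported in $A$, so $g_j\perp\mathcal H_0$.

Outside $A$ we have $g_j=w$. Inside $A$, the function $g_j$ is supported in a shell of width $2^{-j}$, where its derivatives of order $i\le m$ are $O(2^{-j(m-1-i)})$. The two norm bounds follow.

*Real $m$.* Let $P_\rho$ be the projection $P$ for the ball $B_\rho=\{|x|\le\rho\}$. Fix $x_0$ with $|x_0|=2$, and put $k_0=k(\cdot,x_0)$ and $q(\rho)=\|P_\rho k_0\|^2_{\mathcal H}$. For $1\le\rho<2$ and small $l>0$, the function $z=z_{\rho,l}=(P_\rho-P_{\rho-l})k_0$ satisfies
$$P_\rho z=z,\qquad z=0\text{ on }B_{\rho-l},\qquad z(x_0)=\|z\|_{\mathcal H}^2=q(\rho)-q(\rho-l).$$

For $x\in B_\rho\setminus B_{\rho-l}$, pick a signed coordinate vector $\nu$ with $x\cdot\nu\le-|x|/\sqrt d$. The points $x+2\sqrt d\,il\nu$, $1\le i\le\lceil m\rceil$, lie in $B_{\rho-l}$. So $\pm z(x)$ is a finite difference of $z$ of order $\lceil m\rceil$, in one of $2d$ directions. Plancherel's theorem gives
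$$\|z\|_{L^2(B_\rho)}\le Cl^m\|z\|_{\mathcal H}.$$

Lemma 3.1 now yields $\|z\|_{\mathcal H}^2=z(x_0)\le C\sqrt l\,\|z\|_{\mathcal H}$. The constant is locally uniform in $\rho$, because the cover and directions in that proof also serve nearby radii. Thus $q$ is locally Lipschitz on $[1,2)$.

We have $q(1)<\|k_0\|_{\mathcal H}^2$, since $\mathcal H$ contains bump functions at $x_0$. By continuity of $k$, $q(\rho)\to\|k_0\|^2_{\mathcal H}$ as $\rho\to2$. Hence $0<q'(\rho)<\infty$ for some $\rho\in(1,2)$.

Take $A=B_\rho$ and $g_j=3\cdot2^jz_{\rho,2^{-j}}/q'(\rho)$. The norm bounds hold, and $g_j(x_0)\to3$. By Lemma 3.1, the gradients of $g_j=Pg_j$ are uniformly bounded near $x_0$. So $g_j\ge1$ on a fixed ball $D$ around $x_0$ for all large $j$. ∎

### Proof of Theorem 3.4

By (2.5),
$$\sup_A|g_j|\le C2^{-j(m-1/2-d/2)},\qquad\|g_j\|_{H^\sigma(A)}\le C2^{-j(m-1/2-\sigma)}.$$
This proves the assertions about the size of $f^*$.

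Set $\varepsilon=2^{-mJ}$ and assume (B) on $[0,t]$. Constants $C$ below do not depend on $J$, on $\alpha\le\alpha_0$, or on the data on $D$. Put
$$n=\max\big\{J,\lfloor\theta\log_2(1+t)\rfloor\big\},\qquad u=8m\sum_{J\le j<n}g_j .$$
Then $1+t\le C2^{2mn}$, $\|u\|_{\mathcal H}\le C2^{n/2}$ and $\|f^*-u\|_A\le C2^{-n(m-1/2)}$. Moreover, either $u=0$ or $1+t\ge2^{2mn}$. In both cases, (2.4) and the identity $u+h_t=f_t-(f^*-u)$ on $A$ give
$$\|u+h_t\|_{\mathcal H}\le C2^{n/2},\qquad\|u+h_t\|_A\le C2^{-n(m-1/2)}.\tag{6.5}$$

By (2.5), $\sup_A|f_t|\le C2^{-n(m-1/2-d/2)}$. This bound is at most $\frac12$ for large $J$, and it tends to zero as $t\to\infty$.

Inserting (6.5) in Lemma 3.1 gives $\sup_D|P(u+h_t)|\le C$. Testing (2.1) with elements of $\mathcal H_0$ gives $\|r_s-Pr_s\|_{\mathcal H}\le E(s)$, so $\|h_t-Ph_t\|_{\mathcal H}\le\varepsilon$. Since $Pu=u\ge8m(n-J)$ on $D$, we obtain there
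$$h_t=P(u+h_t)-u+(h_t-Ph_t)\le C-8m(n-J)\le L-4\log(1+t),$$
with $L=C+8m(J+1)$. This is (C) with $\bar f=f_0$, and Lemma 2.2 completes the proof. ∎

### Proof of Theorem 4.1

*(A) Estimates in the Gaussian RKHS.* Truncate the basis expansion of $h\in\mathcal H$ after $M\ge1$ terms. This writes $h$ as $e^{-x^2/2}p(x)$, with $\deg p<M$, plus a remainder. On the complex disc of radius $R+1$, Cauchy-Schwarz bounds the remainder by $C^M\|h\|_{\mathcal H}/\sqrt{M!}$. Cauchy's estimates then bound its derivatives on $[-R,R]$.

The inequalities of Nikolskii, Markov and Chebyshev give $\|p\|_{C^l(A)}\le C_lM^{2l+1}\|p\|_A$ and $\sup_{[-R,R]}|p|\le C^M\|p\|_A$. Hence
$$\|h\|_{C^l(A)}\le C_lM^{2l+1}\big(\|h\|_A+e^{-M}\|h\|_{\mathcal H}\big),\tag{6.6}$$
$$\sup_{[-R,R]}|h|\le C^M\big(\|h\|_A+\|h\|_{\mathcal H}/\sqrt{M!}\big).\tag{6.7}$$

Let $(\gamma_n,e_n)_{n\ge0}$ be the eigenpairs of $\mathcal K_{\pi|_A}$, with $\|e_n\|_A=1$. Extend $e_n$ to $\mathbb R$ by the eigenvalue equation. We have $\gamma_n\le1$, and the truncation above gives $\gamma_n\le Ce^{-2n}$. By analyticity, restriction to $A$ is injective on $\mathcal H$. So $(\sqrt{\gamma_n}e_n)$ is an orthonormal basis of $\mathcal H$, and
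$$\langle h,e_n\rangle_{\mathcal H}=\langle h,e_n\rangle_A/\gamma_n,\qquad|e_n|\le\gamma_n^{-1/2}.$$

By Kellogg's theorem, $e_n$ has exactly $n$ sign changes in $A$. Laguerre's rule, applied to
$$\gamma_ne^{x^2/2}e_n(x)=\int_Ae^{xy}e^{-y^2/2}e_n(y)\,d\pi(y),$$
shows that it has no further real zero. We choose the signs so that $e_n>0$ on $(a,\infty)$.

*(B) The profile.* Put
$$\omega(t)=e^{-\sqrt{\log(1+t)}},\qquad\omega_n=\omega(1/\gamma_n),\qquad g=\sum_n\omega_ne_n\big|_A .$$
For every $\eta>0$ we have $\sum\omega_n^\eta<\infty$. By (6.6) with $M=\lceil\log(1+1/\gamma_n)\rceil$, also $\|e_n\|_{C^l(A)}\le C_{l,\eta}\,\omega_n^{-\eta}$. Thus $g\in C^\infty(A)$.

Let $f_0=\varepsilon g$ on $A$, and let $u_t=\varepsilon\sum_{t\gamma_n\ge1}\omega_ne_n$. The same bounds, together with $(1+s)\omega(s)^{1.9}\le C(1+t)\omega(t)^{1.9}$ for $s\le t$, give
$$\sup_A|f_0-u_t|+(1+t)^{-1/2}\|u_t\|_{\mathcal H}\le C\varepsilon\,\omega(t)^{0.95}.$$

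Assume (B) on $[0,t]$, with $D\subset(a,R]$. For $s\le t$, apply (2.4) with $u=u_s$. Then apply (6.6) to $u_s+h_s$ with $M=\lceil\log(2+s)\rceil$. This gives
$$\sup_A|f_s|\le C\varepsilon\,\omega(s)^{0.9},\tag{6.8}$$
which is at most $\frac12$ for small $\varepsilon$. By Lemma 2.1, the nonlinear term $Q_s=(f_s-\alpha r_s)(e^{f_s}-1)$ then satisfies $\|Q_s\|_A\le C\varepsilon^2\omega(s)^{1.8}$.

*(C) The sign of the extrapolation.* Let $c_n=\langle h,e_n\rangle_A$ and $b_n=\gamma_n/(1+\alpha\gamma_n)$. Let $y_s=\int_Dk(\cdot,x)(f_s-\alpha r_s)(x)\,d\mu_s(x)$, so that $\|y_s\|_{\mathcal H}\le E(s)$. Testing (2.1) with $e_n$ gives
$$\dot c_n=-b_n\big(c_n+\varepsilon\omega_n+\langle Q,e_n\rangle_A\big)-\frac{b_n}{\gamma_n}\langle y,e_n\rangle_A,\qquad c_n(0)=0 .$$
We solve this by Duhamel's formula. Since $b_n\le\gamma_n$, the terms containing $y$ contribute to $h_t$ a function of $\mathcal H$-norm at most $\int_0^tE\le\varepsilon$.

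For $s\ge\gamma_n^{-1/3}$ we have $\omega(s)^{1.8}\le\omega_n$, because $1.8>\sqrt3$. For such $s$ and small $\varepsilon$, it follows that $\|Q_s\|_A\le\varepsilon\omega_n/2$. The remaining part of $c_n(t)$ is therefore at most
$$-\tfrac12\varepsilon\omega_n(1-e^{-b_nt})+\gamma_n^{2/3},$$
where the last term accounts for the times $s<\gamma_n^{-1/3}$.

Multiply by $e_n(x)\in(0,\gamma_n^{-1/2}]$ and sum over $n$. Since $\sum\gamma_n^{1/6}<\infty$, we obtain for $x>a$
$$h_t(x)\le C-c\,\varepsilon\,\omega(t)S_t(x),\qquad S_t=\sum_{t\gamma_n\ge1}e_n .\tag{6.9}$$

*(D) The size of the extrapolation.* For large $t$, let $N=\lceil(\log t)^{2/3}\rceil$ and $z(x)=(x/a)^Ne^{-x^2/2}$. Then $\|z\|_A\le1$ and $\|z\|_{\mathcal H}=a^{-N}\sqrt{N!}$.

Split $z=z_1+z_2$, where $z_1$ contains the eigenfunctions with $t\gamma_n\ge1$. Their coefficients are at most one, so $z_1\le S_t$ on $(a,R]$. We also have $\|z_2\|_A\le t^{-1/2}\|z\|_{\mathcal H}$. Thus (6.7) with $M=2N$ gives
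$$\sup_{[-R,R]}|z_2|\le C^N\sqrt{N!}\,\big(t^{-1/2}+((2N)!)^{-1/2}\big)\longrightarrow0 .$$
Hence $S_t(x)\ge c(x/a)^N-1$ on $(a,R]$ for large $t$.

If $t$ is large and $x-a\ge(\log t)^{-1/7}$, then $(x/a)^N\ge\exp(c(\log t)^{11/21})$. Since $11/21>1/2$, (6.9) gives $h_t(x)\le-4\log(1+t)$. In all other cases, $h_t(x)\le C$ and $\log(1+t)\le C_\varepsilon+(x-a)^{-7}$. So for some $L\ge1$,
$$h_t(x)\le L+4(x-a)^{-7}-4\log(1+t)\qquad(a<x\le R).\tag{6.10}$$

For compact $D\subset(a,R]$, absorb the middle term into $L$ and apply Lemma 2.2 with $\bar f=f_0$. For the uniform target, apply it with $D=(a,R]$ and $\bar f=-L'$. In both cases, (6.8) and (6.10) hold for all time, which proves both claims. ∎

## 7 Discussion

The finite-time convergence theorem of Zhu and Mielke cannot be upgraded to convergence to the target at fixed $\lambda$ without a regularity assumption that depends on the kernel. For Matérn kernels, the initial log-density ratio may be rougher than the RKHS by half a derivative, and by no more. A kernel that is too smooth can thus change the limit of the flow as well as its speed.

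Our examples are specially constructed, and we do not claim that extinction is typical. We have not treated Matérn orders $m\le1+d/2$ or the mass-preserving spherical flow. It also remains open whether extinction below the threshold occurs for every disconnected support, beyond the geometries of Lemma 3.3.

## Appendix: Other related works

Target-independent rates for the exact Fisher-Rao flow over probability measures are given by Lu, Slepčev and Wang (2023) and Domingo-Enrich and Pooladian (2023). Carrillo et al. (2024) and Mielke and Zhu (2025) show that the KL divergence satisfies no global Łojasiewicz inequality in Fisher-Rao geometry. The degenerate stationary states $\pi|_A$ reflect this failure. The exact flow never approaches them from a bounded log-density ratio, whereas we show that its kernel approximation can converge to them. Approximations that smooth the density or the energy, as in Lu, Slepčev and Wang (2023) and Lazić, Liu and Majka (2026), lead to different equations.

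In the Wasserstein setting, Lu, Lu and Nolen (2019) prove weak convergence of the Stein flow to its target. He et al. (2022) analyze its ridge-regularized version using source conditions. Chizat et al. (2026) obtain local rates for the Stein flow under Sobolev regularity. Soletskyi, Gabrié and Loureiro (2024) study mode collapse in parametric variational inference. In our examples, the model class is dense and the infimum of the energy over it is zero.

Several of our tools have earlier sources. The functional $\Phi$ in the proof of Lemma 2.1 is a Bregman divergence, as in Alvarez, Bolte and Brahic (2004). Source conditions for linear kernel gradient descent are studied by Yao, Rosasco and Caponnetto (2007). The gain of half a derivative by local translations is due to Savaré (1998), with a fractional version by Borthagaray and Nochetto (2023). The instability of analytic extrapolation is classical; see Demanet and Townsend (2019).

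## References

- F. Alvarez, J. Bolte, O. Brahic. Hessian Riemannian gradient flows in convex programming. *SIAM J. Control Optim.* 43, 2004.
- J. P. Borthagaray, R. H. Nochetto. Besov regularity for the Dirichlet integral fractional Laplacian in Lipschitz domains. *J. Funct. Anal.* 284, 2023.
- J. A. Carrillo, Y. Chen, D. Z. Huang, J. Huang, D. Wei. Fisher-Rao gradient flow: geodesic convexity and functional inequalities. arXiv:2407.15693, 2024.
- L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real. Quantitative local convergence of mean-field Stein variational gradient flow. arXiv:2605.09456, 2026.
- L. Demanet, A. Townsend. Stable extrapolation of analytic functions. *Found. Comput. Math.* 19, 2019.
- C. Domingo-Enrich, A.-A. Pooladian. An explicit expansion of the Kullback-Leibler divergence along its Fisher-Rao gradient flow. arXiv:2302.12229, 2023.
- Y. He, K. Balasubramanian, B. K. Sriperumbudur, J. Lu. Regularized Stein variational gradient flow. arXiv:2211.07861, 2022.
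- S. Karlin. *Total Positivity*. Stanford University Press, 1968.
- P. Lazić, L. Liu, M. B. Majka. On propagation of chaos for the Fisher-Rao gradient flow in entropic mean-field optimization. arXiv:2602.15094, 2026.
- J. Lu, Y. Lu, J. Nolen. Scaling limit of the Stein variational gradient descent: the mean field regime. *SIAM J. Math. Anal.* 51, 2019.
- Y. Lu, D. Slepčev, L. Wang. Birth-death dynamics for sampling: global convergence, approximations and their asymptotics. *Nonlinearity* 36, 2023.
- A. Mielke, J.-J. Zhu. Hellinger-Kantorovich gradient flows: global exponential decay of entropy functionals. arXiv:2501.17049, 2025.
- A. Pinkus. Spectral properties of totally positive kernels and matrices. In *Total Positivity and Its Applications*, Kluwer, 1996.
- G. Savaré. Regularity results for elliptic equations in Lipschitz domains. *J. Funct. Anal.* 152, 1998.
- R. Soletskyi, M. Gabrié, B. Loureiro. A theoretical perspective on mode collapse in variational inference. arXiv:2410.13300, 2024.
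- E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.
- I. Steinwart, C. Scovel. Mercer's theorem on general domains: on the interaction between measures, kernels, and RKHSs. *Constr. Approx.* 35, 2012.
- Y. Yao, L. Rosasco, A. Caponnetto. On early stopping in gradient descent learning. *Constr. Approx.* 26, 2007.
- J.-J. Zhu, A. Mielke. Kernel approximation of Fisher-Rao gradient flows. arXiv:2410.20622, 2024.
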